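# Memoryless Randomized Schedules for Periodic Service with Metric Travel Times and Concave Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent travels among nodes forever and is paid for each visit according to the time since the previous one. Klaška, Kučera, Musil and Řehák proposed randomized finite-memory schedules for this problem and observed experimentally that memory hardly helps. We study how much is lost without memory when traversal times form a symmetric metric, waiting is allowed, and payoffs are concave. With mean payoff measured relative to serving no node, the worst-case loss factor on instances of size $N$ is $(\log\log N)^{\Theta(1)}$. We compute, in expected polynomial time, a memoryless randomized schedule within a factor $O((\log\log N)^6)$ of the best unrestricted schedule. A loss of $\Omega(\log\log N/\log\log\log N)$ is unavoidable for every fixed memory size. Deterministic schedules may need $N^{\Omega(1/(\log\log N)^6)}$ memory states to match our guarantee.

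## 1 Introduction

The *infinite horizon recurrent routing problem (IHRRP)* [Klaška et al., 2023] models periodic maintenance of geographically distributed machines. A visit to a node $v$ pays $P_v(t)$, where $t$ is the time since $v$ was last served. The agent maximizes its long-run payoff per time unit. The general problem is PSPACE-hard, and the known bound on the length of an optimal cycle is exponential.

Klaška et al. therefore introduced *randomized finite-memory (RFM) schedules* and optimized them by gradient ascent. They argued that randomization can replace memory, and supported this by a two-node example and by experiments in which one memory state did about as well as seven.

**Motivation.** This evidence does not say how far small-memory schedules can be from the optimum. A schedule with one memory state is just a Markov chain on the nodes, so every service erases all information about the past. Such a schedule must nevertheless follow long routes, serve different nodes at very different frequencies, and let all frequencies share the same travel. We ask whether this is possible on every instance, and whether a good chain can be found efficiently.

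**Our contribution.** We consider *metric-concave* instances: traversal times are symmetric and satisfy the triangle inequality, every move can be prolonged, and payoffs are concave with $P_v(0)=0$. This covers the basic vending-machine payoffs that motivate IHRRP, including their lateness penalties. It does not cover the window-shaped payoffs in the experiments of Klaška et al. The *gain* of a schedule is its mean payoff above that of serving no node. For instances of size $N$, we prove the following.

**(1)** A memoryless randomized schedule with an $\Omega(1/(\log\log N)^6)$ fraction of the optimal gain always exists and is computable in expected polynomial time (Theorem 1).

The comparison is with all schedules, regardless of memory or period.

**(2)** On some instances, every RFM schedule with $m$ memory states obtains only an $O(m\log\log\log N/\log\log N)$ fraction (Theorem 2).

Hence the doubly logarithmic order in (1) is correct, and no fixed memory size guarantees a constant fraction.

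**(3)** On some instances, every deterministic schedule with $m$ memory states obtains only an $O(\log(m\log N)/\log N)$ fraction (Theorem 3).

This last bound is elementary. Together with (1), it quantifies the claim that randomization replaces memory.

**Example.** Place $n$ nodes at unit spacing on a circle, each with payoff $\min\{t,n\}$. The symmetric random walk serves every node at the ideal frequency. It still earns only a $\Theta(1/\sqrt n)$ fraction of the optimum, because most returns come too early. Walking around the circle is memoryless and optimal. A good chain therefore needs a consistent direction of travel. Our algorithm finds such directions at all distance scales and combines them with random choices that set the frequencies.

### 1.1 Related Work

With unit traversal times, our problem is that of *recharging bandits* [Kleinberg and Immorlica, 2018]. There, independent sampling achieves a $1-1/e$ fraction of the optimum and an approximation scheme exists. See [Kleinberg and Mishra, 2026] for NP-hardness. In general metrics, logarithmic approximations for related min-max objectives are given by Alamdari et al. [2014] and Kempe and Klein [2018]. Their schedules use memory.

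Markov chains are a standard tool in robotic surveillance [Duan and Bullo, 2020]. Tripathi et al. [2019] bound their loss for average age of information in terms of a mixing time. Adding memory to a chain is known as *lifting* [Chen et al., 1999], and John et al. [2026] bound its effect on the Kemeny constant through conductance. These works concern other objectives and movement along the edges of a given graph. We know of no earlier bounds on the loss of memoryless schedules in general metrics.

We use several known ideas. Paths that are monotone in the distance from a root appear in [Blum et al., 2007; Friggstad and Swamy, 2014]. Lemma 2 is a stopping-time argument in the spirit of [Jones, 1990]. The greedy choice of separated balls comes from facility location [Mettu and Plaxton, 2003]. The lower bound is built from diamond graphs [Imase and Waxman, 1991].

## 2 Mathematical Model

### 2.1 Service Specifications and Gain

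We use the model of [Klaška et al., 2023]. There is a finite set $S$ of nodes with traversal times $\mathit{time}\colon S\times S\to\mathbb N_+$. Each payoff function $P_v$ is given by a table of rationals up to some $k_v$, and is affine with slope $c_v$ from $k_v$ on. The encoding size is $N$, so $|S|$ and $k_{\max}=\max_v k_v$ are at most $N$. A specification is *metric-concave* if:

- $\mathit{time}$ is symmetric and satisfies the triangle inequality for all triples of not necessarily distinct nodes;
- every move can be prolonged by any integer wait;
- every $P_v$, extended by $P_v(0)=0$, is concave.

A *schedule* is an infinite sequence of moves with waits, and each move serves its destination. A *gap* of $v$ is the interval between two consecutive services of $v$. The function $Q_v(t)=P_v(t)-c_vt$ is concave and eventually constant, so

$$Q_v(t)=\sum_{r=1}^{k_v}w_{v,r}\min\{t,r\}\qquad\text{with all } w_{v,r}\ge0. \tag{1}$$

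The *gain* of a schedule is the limit inferior of its $Q$-payoff per time unit, and $\mathrm{Opt}$ is the supremum of all gains. For periodic and RFM schedules, the objective of Klaška et al. equals the gain plus $\sum_v c_v$ (their Proposition 1). This constant is the payoff for serving no node. If all $c_v=0$, gain is simply mean payoff.

### 2.2 RFM Schedules

An *RFM schedule with $m$ memory states* is an irreducible Markov chain on a subset of $S\times\{1,\dots,m\}$ with an integer wait for each transition. It is *memoryless* if $m=1$, and *deterministic* if all transition probabilities are $0$ or $1$.

It is convenient to allow states that serve nothing. A *timed chain* is a finite irreducible Markov chain with nonnegative transition durations, in which some states are identified with distinct nodes. At least $\mathit{time}(v,u)$ must elapse between consecutive services of $v$ and $u$. Its gain is defined as for schedules.

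**Lemma 1.** *In a metric-concave specification, a timed chain can be converted in polynomial time into a memoryless schedule with at least half its gain. Every RFM schedule with $m$ memory states and gain $g$ yields a memoryless schedule with gain at least $g/(2m)$.*

## 3 The Power of Memoryless Schedules

We now state the results (1)–(3) precisely. All proofs are in Appendix A.

**Theorem 1.** *There is a randomized algorithm with expected polynomial running time that, given a metric-concave specification of size $N$, returns a memoryless schedule with gain $\Omega(\mathrm{Opt}/(\log\log N)^6)$.*

**Theorem 2.** *There are metric-concave specifications of arbitrarily large size $N$, with $\mathrm{Opt}>0$ and all $c_v=0$, in which every RFM schedule with $m$ memory states has gain*
$$O\!\left(\frac{m\log\log\log N}{\log\log N}\right)\cdot\mathrm{Opt}.$$

**Theorem 3.** *There are metric-concave specifications of arbitrarily large size $N$, with $\mathrm{Opt}>0$ and all $c_v=0$, in which every deterministic schedule with $m$ memory states has gain $O(\log(m\log N)/\log N)\cdot\mathrm{Opt}$.*

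By Theorems 1 and 2, the worst-case loss of memoryless randomized schedules on metric-concave specifications is $(\log\log N)^{\Theta(1)}$. By Theorem 3, deterministic schedules need $N^{\Omega(1/(\log\log N)^6)}$ memory states to give the guarantee that randomization gives with one.

## 4 Algorithms

The algorithm solves a linear program and rounds its solution to a timed chain whose states form a tree. Each vertex of the tree sends the agent on tours through its children.

### 4.1 A Linear Relaxation

Join two nodes if their traversal time is at most $k_{\max}$. Some component of this graph has optimum at least $\mathrm{Opt}/2$ (Appendix A.1). We solve the program below for every component and keep the one with the largest value. We may thus assume that distances between distinct nodes are at most $|S|k_{\max}$.

Let $H$ be the graph obtained by joining every two distinct nodes $u,v$ by a path of $\mathit{time}(u,v)$ unit edges. It has polynomial size. We call its vertices *points*, write $d$ for its distance, and write $B(z,s)$ for a closed ball. Put $R_i=32^i$, and let $I$ be least with $R_I\ge\operatorname{diam}H$. The indices $0,\dots,I$ are *scales*.

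A *ray* with center $u$ and size $s$ is a nonempty set $\Gamma\subseteq B(u,4s)$ such that

$$d(x,y)\le 9\,|d(u,x)-d(u,y)|\qquad\text{for all }x,y\in\Gamma. \tag{2}$$

One inexpensive family of rays can approximate a walk at all scales at once.

**Lemma 2.** *Let $\gamma(0),\dots,\gamma(\ell)$ be a walk in $H$, possibly with pauses. Consider any set of requests $(u,s)$ with $u\in S$ and $s\in\{1,\dots,s_{\max}\}$. One can compute in polynomial time a multiset of rays of total size at most $3\ell+s_{\max}$, each having the center and size of a request, such that:*

*(a) for each request $(u,s)$, every time $t$ with $\gamma(t)\in B(u,s)$ is assigned a ray of size at least $s$ that meets $B(u,4s)$;*

*(b) if two times are assigned the same member of the multiset for $(u,s)$, then $\gamma$ stays in $B(u,76s)$ between them.*

Order a ray by distance from its center $u$. Consider its last point at distance at most $d(u,v)$ and its first point at larger distance, where these exist. The ray *covers* $(v,i)$ if its size is at least $R_i$ and one of these points lies in $B(v,40R_i)$.

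The program has the following nonnegative variables:

- a probability distribution $\mu$ on points, describing where time is spent;
- a weight $x_\Gamma$ for each ray with center in $S$ and size $s_\Gamma\in\{R_0,\dots,R_I\}$;
- a service rate $n_v$ for each node;
- a number $p_{v,r}\le1$ for each term of (1).

Let $\operatorname{cov}(v,i)$ be the total weight of rays covering $(v,i)$. We maximize $\sum w_{v,r}p_{v,r}$ subject to

$$\sum_\Gamma x_\Gamma s_\Gamma\le4,\qquad \sum_v n_v\,\mathit{time}(v,v)\le2,\qquad p_{v,r}\le rn_v,$$

$$p_{v,r}\le\mu(B(v,76R_i))+r\operatorname{cov}(v,i)\qquad\text{for all }v,r,i. \tag{3}$$

**Lemma 3.** *The optimum $\mathrm{LP}$ is at least $\mathrm{Opt}$. An optimal solution with polynomially many rays is computable in polynomial time.*

### 4.2 Hubs

We next replace the rays by new ones that have few centers near any point. Put $L_i=160R_i$. For each scale $i$, scan the nodes by decreasing $\operatorname{cov}(\cdot,i)$ and select those farther than $4L_i$ from all nodes selected before. A selected node $u$ defines a *hub* $(u,i)$ of scale $i$.

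Turn each ray $\Gamma$ of size $R_j$ in the solution into a walk of length at most $36R_j$ by joining consecutive points. Apply Lemma 2 with the requests $(u,40R_i)$ for all hubs $(u,i)$ with $i\le j$. Each resulting ray gets weight $x_\Gamma$ and belongs to the hub of its request. From now on we use only these rays. Let $x(h)$ be the total weight of the rays of hub $h$. The selection rule and Lemma 2(a) give:

**(H1)** The rays of $(u,j)$ lie in $B(u,L_j)$. Hence a ball of radius at most $L_j$ meets rays of at most one hub of scale $j$.

**(H2)** $\sum_{h=(u,i)}x(h)L_i=O(1)$.

**(H3)** For all $v,i$, some ball of radius $L_i$ inside $B(v,5L_i)$ meets rays of scales at least $i$ with total weight at least $\operatorname{cov}(v,i)$.

For (H3), center the ball at a selected $u$ with $d(u,v)\le4L_i$ and $\operatorname{cov}(u,i)\ge\operatorname{cov}(v,i)$.

The weight in (H3) may be spread over many hubs. We concentrate it by random amplification. Let $q$ be least with $2^q\ge64(I+2)$, so $q=O(\log\log N)$. Independently for each scale $j$, draw $t_j\in\{0,\dots,q\}$ with $\Pr[t_j\ge t]=2^{-t}$, and put $a_j=4q2^{t_j}$. Then $\mathbb E a_j=O(q^2)$. The *capacity* of a ray of scale $j$ is $a_j$ times its weight.

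**Lemma 4.** *For fixed $F_0,\dots,F_I\ge0$ and $\beta>0$:*

*(a) $\Pr[\max_j a_jF_j<\sum_jF_j]\le2^{-q}$;*

*(b) $\mathbb E\big[\mathbf 1\{\max_ja_jF_j<\beta\}\sum_ja_jF_j\big]=O(q\beta)$.*

### 4.3 Building the Tree

A *demand* is a pair $(v,r)$ with $p=p_{v,r}>0$. Its *rate* $\rho$ is the power of two with $p/(4r)<\rho\le p/(2r)$. Choose a uniformly random residue modulo $q$, and *keep* the demands for which $\log_2\rho$ has this residue. If none is kept, the trial fails. All positive rates below have this residue, so distinct ones differ by a factor of at least $2^q$.

Each tree vertex $y$ has a location in $H$ and a rate $\lambda(y)$. Distances between vertices refer to their locations. We start with two kinds of leaves.

- Each node $v$ with a kept demand has a *service leaf* at $v$. Its rate is the largest rate of these demands, which is at most $n_v$.
- Each point $z$ with $\mu(z)>0$ has a *rest leaf* at $z$, with rate $0$ and mass $\mu(z)$.

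The *mass* $M(y)$ is the total mass of the rest leaves in the subtree of $y$. A root $y$ of the current forest may hold a *booking*. This consists of a hub, a *detour* $e(y)$, and a set of rays of that hub that all meet $B(y,e(y))$ and have total capacity at least $\lambda(y)$. Many roots may book the same rays. A root with positive rate and no booking is *free*.

For $i=0,\dots,I$, round $i$ has three steps.

**Step 1 (booking).** Each free root books a hub of scale at least $i$ with detour $6L_i$, if this is possible. Otherwise it is *stuck*.

**Step 2 (hub vertices).** For each hub $(u,i)$ booked by some current root, create a *hub vertex* at $u$ with these roots as children. Its rate is the maximum of their rates.

**Step 3 (cores).** Scan the stuck roots $y$ by decreasing $\mu(B(y,2L_i))$. Select as *centers* those farther than $20L_i$ from all earlier centers. At each center $y$ create a new vertex, a *core*, whose *ball* is $B(y,2L_i)$. Every stuck root $y$ then has a *target*: a core within distance $20L_i$ whose ball has measure at least $\mu(B(y,2L_i))$.

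A root *meets* a core if one of its rest leaves lies in the ball of that core. No root meets two cores (Lemma 5). The children of the cores are chosen as follows.

- A root that is not stuck joins the core it meets, if any.
- A stuck root that meets no core joins its target.
- Any other stuck root tosses an independent fair coin between its target and the core it meets.

The rate of a core is the maximum of $2^{-q}\lambda(y)$ over its stuck children and $\lambda(y)$ over its other children. If a child with a booking attains this maximum, the core inherits that hub and those rays, with detour $9L_i$.

In a final round $I+1$, create a vertex of rate $0$ at an arbitrary point, with all remaining roots as children.

Write $i(z)$ for the round that creates $z$, with $i(z)=-1$ for leaves. Write $\Lambda(z)$ for the largest rate of a child of $z$ in this tree. A path from a leaf to the root has at most two vertices per round, and so fewer than $2^q$ vertices.

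A *tour system* at $z$ is a weighted family of closed tours from $z$ through some of its children, all following one linear order of the children. The *load* of a child is the total weight of the tours through it. The *cost* is the weighted total length.

**Lemma 5.** *The construction is well defined, and every descendant of $z$ lies within $L_{i(z)+1}$ of $z$. One can compute tour systems $f_z$ at all inner vertices, giving every child $y$ load $\lambda(y)$, such that*
$$\mathbb E\sum_z\big(\operatorname{cost}(f_z)+\Lambda(z)L_{i(z)}\big)=O(q^3).$$

For $0<\lambda\le\lambda(y)$, let $\operatorname{top}(y,\lambda)$ be the nearest ancestor of $y$ with rate below $\lambda$. The *terminal* of a kept demand $(v,r)$ is $X=\operatorname{top}(v,\rho)$. The rest leaves below $X$ will supply the time that separates services of $v$.

**Lemma 6.** *Conditioned on the demand being kept, $\mathbb E\min\{M(X),p\}\ge p/16$.*

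### 4.4 Shortening Paths

The path from $v$ to $X$ may contain many vertices of rate exactly $\rho$. The chain would then diffuse along this path, as in the introductory example. We bypass most of these vertices. Doing so takes mass away from other terminals, so we do it only for a random selection.

Let the root have depth $0$. For $0\le t\le q$, the *$t$-block* of $y$ consists of $y$ and its ancestors with the same value of $\lfloor\text{depth}/2^t\rfloor$. Let $\operatorname{Min}(y)$ be the set of positive numbers that occur as the minimum rate of a block of $y$. The $q$-block contains the root, so $|\operatorname{Min}(y)|\le q$.

For $y$ of rate $\lambda>0$, let $y^+$ be its nearest proper ancestor of rate at most $\lambda$. Call $y$ *linked* if some block of $y$ contains $y^+$ and has minimum rate $\lambda$. In this case $\lambda(y^+)=\lambda$.

Mark each vertex independently with probability $1/(2q)$. A linked vertex $y$ is *lifted* if $\operatorname{top}(y,\lambda(y))$ is marked. Its *leader* is the first vertex among $y^+,y^{++},\dots$ that is not lifted. The *new tree* makes every lifted vertex a child of its leader. The notions $\operatorname{top}$, $\operatorname{Min}$ and $\Lambda$ continue to refer to the old tree.

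A vertex $X$ is *intact* if it is marked and no $\operatorname{top}(X,\lambda)$ with $\lambda\in\operatorname{Min}(X)$ is marked. This has probability at least $1/(4q)$.

**Lemma 7.** *One can compute tour systems for the new tree with loads $\lambda(y)$ and expected total cost $O(q^3)$. If the terminal $X$ of a kept demand is intact, then $X$ keeps its descendants, and*
$$\sum_y\frac1{\lambda(y)}\le\frac{2q+3}{\rho},$$
*where $y$ ranges over the new path from $v$ to $X$, excluding $X$.*

### 4.5 The Schedule

We now work in the new tree. For every inner vertex $X$ with $M(X)>0$ and every proper descendant $y$ with parent $z$, add the round trip $z,y,z$ with weight

$$\Lambda(X)\,2^{i(X)-i(z)}\,\frac{M(y)}{M(X)}. \tag{4}$$

Let $f(y,z)$ be the total weight on the arc $(y,z)$ over all tours, and let $f(y)=\sum_zf(y,z)$. The probabilities $f(y,z)/f(y)$ define an irreducible chain with invariant measure $f$. A transition from $y$ to $z$ lasts $d(y,z)$, plus $\mathit{time}(v,v)$ if $y$ is the service leaf $v$, and plus $\mu(y)/f(y)$ if $y$ is a rest leaf. This is a timed chain.

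**Lemma 8.** *If the terminal $X$ of a kept demand $(v,r)$ is intact, the length $G$ of a gap of $v$ in this chain satisfies*
$$f(v)\,\mathbb E\min\{G,r\}\ge\frac{\min\{M(X),p\}}{16q+56}.$$

Lemma 8 gives a computable lower bound on the gain of the chain. The algorithm repeats its random choices until this bound is $\Omega(\mathrm{LP}/q^6)$, and then applies Lemma 1.

## 5 Conclusion

On metric-concave specifications, memoryless randomized schedules lose a factor $(\log\log N)^{\Theta(1)}$ in the worst case, and schedules with such a guarantee can be synthesized efficiently. The result is asymptotic, and we have not optimized the constants. The exact exponent remains open, as do asymmetric metrics and window-shaped payoffs.

## A Proofs

### A.1 The Relaxation

**Proof of Lemma 1.** Watch the chain only at its service states. Give each resulting move $(v,u)$ its conditional expected duration, rounded up. This expectation is at least $\mathit{time}(v,u)\ge1$, so the move is legal and rounding at most doubles the time. Condition on the sequence of served nodes. Every new gap is at least the conditional mean of the old one, so by Jensen's inequality the expected payoffs do not decrease.

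For an RFM schedule, keep for each node only its state with the highest payoff per time unit as a service state. The gaps ending in these states can only grow. The resulting timed chain has gain at least $g/m$. ∎

**Restriction to one component.** Cut a prefix of a schedule before every move between components. Each piece after the first cut consists of a move of duration $\tau>k_{\max}$ into a node $v$, followed by a route of duration $\tau'$ inside one component. Close this route by a move back to $v$ of duration $2\tau+\tau'$, which the triangle inequality permits. Each repetition of the resulting cycle earns at least as much as the piece, in twice the time. A schedule with no cut already stays in one component.

**Proof of Lemma 2.** Process all triples $(u,s,t)$ from (a) by nonincreasing $s$. We maintain a subdivision of $[0,\ell]$ into *pieces*. Every cut time is a *mark* of some ray, and a ray consists of the positions of $\gamma$ at its marks. Some pieces, on which $\gamma$ has diameter at most $2$, will be *frozen*.

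For the first triple, create the ray $\{\gamma(t)\}$, assign it to $t$, and cut at $t$. From then on, every piece has a mark as an endpoint.

For a later triple, take a piece containing $t$. If $\gamma$ stays in $B(u,4s)$ on this piece, assign to $t$ the ray of a marked endpoint. This always happens for a frozen piece.

Otherwise, assume by symmetry that $\gamma$ leaves the ball after $t$. Let $a=d(u,\gamma(t))\le s$. For each integer $b\in[a,4s]$, let $\theta_b$ be the first time from $t$ on at which $\gamma$ has distance $b$ from $u$. Starting with $[a,4s]$, bisect an interval $[b,b']$ at $\lfloor(b+b')/2\rfloor$ whenever
$$b'-b\ge2\quad\text{and}\quad\operatorname{diam}\gamma[\theta_b,\theta_{b'}]<3(b'-b).$$
The initial interval is bisected, since its length is at least $3s$ and the diameter is at most $8s$. The times $\theta_b$, for the endpoints $b$ of the final intervals, become the marks of a new ray. Assign this ray to $t$. Freeze the pieces that belong to final intervals of length $1$ and have diameter at most $2$.

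A final interval has at least a third of the length of its parent. The diameter of its piece is therefore at most nine times its length. Consequently, any two marks $\theta<\theta'$ of this ray satisfy

$$\operatorname{diam}\gamma[\theta,\theta']\le9\,|d(u,\gamma(\theta))-d(u,\gamma(\theta'))|. \tag{5}$$

This proves (2), and (a) holds by construction.

For (b), each of the two times is joined inside $B(u,4s)$ to a mark of the common ray. The positions at these marks are at most $8s$ apart. By (5), the walk between the marks has diameter at most $72s$.

To bound the total size, sum the diameters of all pieces, counting each frozen piece as $3$. This potential is at most $3\ell$, and cutting does not decrease it. Every ray after the first replaces a stretch of diameter at most $8s$ by pieces that count at least $3(4s-a)\ge9s$. It thus raises the potential by at least its own size. ∎

**Proof of Lemma 3.** First, a ray of size at least $R_i$ with a point $x\in B(v,4R_i)$ covers $(v,i)$. Indeed, of the two points in the definition, let $y$ be the one on the same side as $x$. Then $|d(u,y)-d(u,x)|\le4R_i$, and (2) gives $d(y,v)\le40R_i$.

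View a schedule prefix of duration $T\ge R_I$ as a walk in $H$. Apply Lemma 2 to all requests $(v,R_i)$ and give each ray weight $1/T$. Let $\mu$ be the distribution of time over points, and let $n_v$ be the number of moves leaving $v$, divided by $T$. Let $p_{v,r}$ be the sum of $\min\{G,r\}/T$ over the gap lengths $G$ of $v$.

The first three constraints hold, using $\mathit{time}(v,v)\le2\,\mathit{time}(v,u)$. For (3), gaps that stay in $B(v,76R_i)$ contribute at most the measure of that ball. By Lemma 2(b), the other gaps start at times assigned to distinct rays, all of which cover $(v,i)$. The objective equals the average payoff of the prefix up to $O(1/T)$. Hence $\mathrm{LP}\ge\mathrm{Opt}$.

For a fixed center $u$ and size, rays are the source–sink paths of an acyclic graph on the points. Its arcs increase the distance from $u$ and satisfy (2). Whether a path covers $(v,i)$ depends only on its unique arc leaving the set formed by the source and the points within $d(u,v)$ of $u$. The program is therefore a flow program of polynomial size, and path decomposition recovers the rays. ∎

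### A.2 The Rounding

**Proof of Lemma 4.** Put $\theta_j=\Pr[a_jF_j\ge\beta]$, with $\beta=\sum F_j$ in part (a). We may assume $\beta>0$ and all $\theta_j<1$, since otherwise the relevant event is empty.

Call $j$ *large* if $4q2^qF_j\ge\beta$. For large $j$ we have $\theta_j\ge2qF_j/\beta$. The remaining $F_j$ sum to at most $\beta/(4q)$. In (a), this gives $\sum\theta_j\ge q$ and hence $\prod(1-\theta_j)\le2^{-q}$.

In (b), the indices that are not large contribute $O(q^2)\cdot\beta/(4q)$. A large $j$ contributes at most
$$\mathbb E[a_jF_j]\prod_{k\ne j}(1-\theta_k)=O(q\beta)\,\theta_j\prod_{k\ne j}(1-\theta_k).$$
The terms $\theta_j\prod_{k\neq j}(1-\theta_k)$ are probabilities of disjoint events, so they sum to at most $1$. ∎

**Proof of Lemma 5.** *Distances.* Assume that at the start of round $i$ every root has its descendants within $L_i$. Bookings from earlier rounds have detour at most $9L_{i-1}\le L_i$. A new hub vertex has its children within $7L_i$ and its descendants within $8L_i$. A root meeting two cores would therefore put their centers within $20L_i$, which is impossible.

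A core has its descendants within $21L_i\le L_{i+1}$. A child with a booking lies within $3L_i$ of the core, so the inherited detour $9L_i$ is valid. This completes the induction.

*Tours along rays.* Suppose some children $y$ of $z$ lie within distance $\Delta$ of $z$ and have booked the same hub, with center $u$. Let $W$ be the capacity of the union of their booked rays. We claim that they have a tour system with loads $\lambda(y)$ and cost at most

$$20\Delta W+20\sum_y\lambda(y)e(y). \tag{6}$$

Order them by distance from $u$, with a fixed rule for ties. Let $W_y\ge\lambda(y)$ be the capacity booked by $y$. For each ray and each $\theta\in[0,1]$, form the tour through the children that booked this ray and have $\lambda(y)/W_y\ge\theta$. Weight it by the capacity of the ray and average over $\theta$. The loads are $\lambda(y)$. By (2), consecutive children $y,y'$ on a tour satisfy
$$d(y,y')\le10(e(y)+e(y'))+9(d(u,y')-d(u,y)).$$
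Summing and adding the two arcs at $z$ gives (6).

*Budgets.* A *source* is a potential service leaf or hub vertex, so sources have fixed locations and rounds. Put $\beta_z=n_v$ for the leaf $v$, and $\beta_z=a_jx(h)$ for the vertex of a hub $h$ of scale $j$. For $i>i(z)$, define
$$\beta_{z,i}=2^{-q(i-1-i(z))}\beta_z,\qquad\mathcal B=\sum_z\sum_{i>i(z)}\beta_{z,i}L_i.$$
The inner sums are geometric since $2^q\ge64$. By (H2) and $\sum n_v\le2$, we have $\mathbb E\mathcal B=O(q^2)$.

A free core takes its rate from a hub vertex of the same round, or takes $2^{-q}$ times the rate of a stuck child. By induction, every root $y$ that is free at the start of round $i$ has a source $z$ in its subtree with $\lambda(y)\le\beta_{z,i}$. Distinct roots have distinct sources. Hence the quantities $\lambda(y)L_i$, over all free roots and rounds, sum to at most $\mathcal B$.

*Costs.* A child $y$ of positive rate whose parent is created in round $i$ falls under one of three cases.

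1. The parent is a hub vertex $z$. We use (6) with $\Delta=7L_i$ and $W\le\beta_z$. Here $\lambda(y)\le\beta_z$.
2. The parent is not a hub vertex, and $y$ was free at the start of round $i$ or is a hub vertex of round $i$. We use a round trip of cost $O(\lambda(y)L_i)$.
3. The parent is a core with center $y_0$, and $y$ holds a booking from an earlier round. We group these children by hub and use (6) with $\Delta=3L_i$. The booked rays have scale above $i$ and meet $B(y_0,4L_i)$. Since $y_0$ is stuck, $\lambda(y)<\lambda(y_0)$.

Different groups have disjoint sets of children, so their orders can be concatenated. The three cases show $\sum_z\Lambda(z)L_{i(z)}=O(\mathcal B)$. This also bounds the terms $\lambda(y)e(y)$ of inherited bookings. The terms of all other bookings sum to at most $6\mathcal B$. Thus all costs are $O(\mathcal B)$, except for the terms $\Delta W$ in case 3.

For those terms, let $z$ be the source of $y_0$. Then
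$$B(y_0,4L_i)\subseteq B(z,5L_i)\subseteq B(y_0,6L_i).$$
For $j>i$, let $F_j$ be the weight of the rays of scale $j$ that meet $B(z,5L_i)$. By (H1) they belong to one hub. Since $y_0$ is stuck, $a_jF_j<\beta_{z,i}$. The remaining cost of this core is therefore at most
$$O(L_i)\cdot\mathbf 1\Big\{\max_{j>i}a_jF_j<\beta_{z,i}\Big\}\sum_{j>i}a_jF_j.$$
For fixed $(z,i)$, the $F_j$ are deterministic and $\beta_{z,i}$ is independent of the $a_j$ with $j>i$. Summing Lemma 4(b) over all $(z,i)$ gives $O(q)\,\mathbb E\mathcal B=O(q^3)$. ∎

**Proof of Lemma 6.** Apply Lemma 4(a) to the weights in (H3), for each $i$. By (H1) and a union bound, the following holds with probability at least $1/2$. For every $i$, some hub of scale at least $i$ has rays of capacity at least $\operatorname{cov}(v,i)$ meeting $B(v,5L_i)$. Fix amplifiers with this property.

If $X$ is the final root, then $M(X)=1\ge p$. Otherwise $X$ is a core, and its child above $v$ was stuck with rate exactly $\rho$. So consider the first round $i$, if any, in which the root $y$ above $v$ is stuck with rate $\rho$. The core that $y$ joins lies in the subtree of $X$.

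Since $B(v,5L_i)\subseteq B(y,6L_i)$, we have $\operatorname{cov}(v,i)<\rho\le p/(2r)$. By (3),
$$\mu(B(y,2L_i))\ge\mu(B(v,76R_i))\ge p/2.$$
Hence the ball of the target of $y$ has measure at least $p/2$. Fix a submeasure on it of total mass $p/2$.

With probability at least $1/2$, the root $y$ joins its target. Given this, each rest leaf in the ball ends up below the target with probability at least $1/2$. The expected amount of the submeasure below $X$ is thus at least $p/8$. ∎

**Proof of Lemma 7.** Suppose $y$ is linked with rate $\lambda$, and $z$ lies on the path from $y$ to $y^+$, endpoints included. The corresponding block of $z$ contains $y^+$ and is contained in the block of $y$. Hence

$$\lambda\in\operatorname{Min}(z)\quad\text{and}\quad\operatorname{top}(z,\lambda)=\operatorname{top}(y,\lambda). \tag{7}$$

*Cost.* We use the following result of Goemans and Bertsimas [1993]. If nonnegative edge weights in a metric give every cut separating two specified points weight at least $1$, then a minimum spanning tree of the specified points has at most twice the weighted total length.

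In $f_z$, every cut separating $z$ from a child of rate at least $\lambda$ has weight at least $2\lambda$. So $z$ and these children have a spanning tree $T(z,\lambda)$ of length at most $\operatorname{cost}(f_z)/\lambda$.

Shortcut all lifted vertices out of their old tours. Give each leader of rate $\lambda$ one new tour of weight $\lambda$ through its lifted vertices. To construct it, take the union of the trees $T(z,\lambda)$, where $z$ runs from the parent of $y$ to $y^+$ for each such lifted $y$. Double this connected graph and shortcut an Euler tour.

A pair $(z,\lambda)$ is used by at most one leader, because it determines $y^+$. By (7), it is used only if $\lambda\in\operatorname{Min}(z)$ and $\operatorname{top}(z,\lambda)$ is marked. The expected added cost is at most $\sum_z q\cdot\frac1{2q}\cdot2\operatorname{cost}(f_z)$.

*Descendants.* If a proper descendant of $X$ had its leader strictly above $X$, then $X$ would lie between $y$ and $y^+$ for some lifted $y$. By (7), $X$ would not be intact.

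*The path.* The new path is a subsequence of the old one. Vertices of rate above $\rho$ have rate at least $2^q\rho$, so together they contribute at most $1/\rho$.

Let $y_1,\dots,y_k$ be the vertices of rate $\rho$ on the old path, from the bottom up. Suppose $y_j$ is not linked, with $j<k$. Take the least $t\ge1$ such that the $t$-block of $y_j$ contains $y_{j+1}=y_j^+$. This block has minimum rate below $\rho$, so it contains $X$. The depths of $y_j$ and $y_{j+1}$ thus lie in different halves of the dyadic interval of length $2^t$ containing the depth of $X$. For each $t$, this holds for at most one $j$.

So at most $q+1$ of the $y_j$ are not linked. All others are lifted, because $X$ is marked. On the new path, each lifted $y_j$ is followed by one that is not lifted. The path therefore has at most $2q+2$ vertices of rate $\rho$. ∎

**Proof of Lemma 8.** Let $g_o(a,b)$ be the expected number of visits to $b$ before hitting $o$, starting from $a$, divided by $f(b)$. We use the standard occupation identity [Aldous and Fill, Chapter 2]: during an excursion from a state, or a commute between two states, expected numbers of visits are proportional to $f$. With the strong Markov property, it gives for $o\ne o'$
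$$g_o(a,b)\le g_{o'}(a,b)+g_o(o',b),\qquad g_o(o',b)+g_{o'}(o,b)=g_{o'}(o,o).$$

Let $o'$ be the parent of $o$. If the chain leaves $o$ along the tour system of $o'$, it reaches $o'$ before returning to $o$, because all tours follow one order. If it enters the subtree of $o$, it returns to $o$ first. So $g_{o'}(o,o)$ is the inverse of the load of $o$, which is at most $1/\lambda(o)$. Iterating from $v$ to $X$, Lemma 7 yields

$$g_v(a,b)\le g_X(a,b)+(2q+3)/\rho. \tag{8}$$

Put $\mathcal E(z)=\sum_{a,b}\mu(a)\mu(b)g_z(a,b)$, summed over the rest leaves in the subtree of $z$. If $a,b$ lie in the subtrees of children $y,y'$ of $z$, then
$$g_z(a,b)=\mathbf 1\{y=y'\}\,g_y(a,b)+g_z(y,y').$$
Indeed, the chain must reach $y$ before $z$, and each visit to $y'$ starts an excursion below $y'$ with $f(b)/f(y')$ visits to $b$ on average. The case $b=y'$ is immediate.

The chain enters $z$ exactly once up to its hitting time, so $\sum_{y'}g_z(y,y')f(y',z)=1$. For $z$ in the subtree of $X$, the weights (4) bound $f(y',z)$ from below. Writing $M=M(X)$, which we may assume positive, we obtain
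$$\mathcal E(z)\le\sum_{y\text{ child of }z}\mathcal E(y)+\frac{M(z)\,M\,2^{i(z)-i(X)}}{\Lambda(X)}.$$
A leaf has at most two ancestors per round, and $\Lambda(X)\ge\rho$. Hence $\mathcal E(X)\le4M^2/\rho$.

Let $G'\le G$ be the time spent resting below $X$ during a gap of $v$. The occupation identity gives $f(v)\mathbb EG'=M$. Expanding the square over ordered pairs of visits and using (8),
$$f(v)\,\mathbb E[G'^2]\le2\sum_{a,b}\mu(a)\mu(b)g_v(a,b)\le2M^2A,\qquad A=\frac{2q+7}{\rho}.$$
Apply $\min\{x,r\}\ge x-x^2/(4r)$ to $x=\theta G'$, where $\theta M=\min\{M,r/A\}$. This gives
$$f(v)\,\mathbb E\min\{G,r\}\ge\tfrac12\min\{M,r/A\}.$$
The claim follows from $r\rho>p/4$. ∎

**Proof of Theorem 1.** The round trips (4) for a vertex $X$ cost at most
$$\sum_{i\le i(X)}4\Lambda(X)2^{i(X)-i}L_{i+1}=O(\Lambda(X)L_{i(X)}).$$
By Lemmas 5 and 7, the quantity $T=\operatorname{cost}(f)+3$ has expectation at most some $\tau=O(q^3)$. Since $f(v)=\lambda(v)\le n_v$, the $f$-weighted sum of all transition durations is at most $T$.

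Let $W$ be the sum of $w_{v,r}\min\{M(X),p_{v,r}\}/(16q+56)$ over the kept demands with intact terminals. For a failed trial put $W=0$ and $T=3$. By (1) and Lemma 8, the chain has gain at least $W/T$.

A demand is kept with probability $1/q$. Given the tree, its terminal is intact with probability at least $1/(4q)$. Lemma 6 therefore gives $\mathbb EW\ge\varepsilon\,\mathrm{LP}$ with $\varepsilon=\Omega(q^{-3})$.

We may assume $\mathrm{LP}>0$. The variable $W-\varepsilon\,\mathrm{LP}\cdot T/(2\tau)$ is at most $\mathrm{LP}$ and has expectation at least $\varepsilon\,\mathrm{LP}/2$. It is thus positive with probability at least $\varepsilon/2$. Each trial, including this test, takes polynomial time. After an expected $O(q^3)$ trials we have $W/T=\Omega(\mathrm{LP}/q^6)$. Lemmas 1 and 3 finish the proof. ∎

### A.3 The Lower Bounds

**Proof of Theorem 2.** For each $J\ge2$ we construct an instance with $\log\log N=O(J\log J)$ and $\mathrm{Opt}\ge J/8$, in which every memoryless schedule has gain at most $14$. Lemma 1 then bounds the gain with $m$ memory states by $28m$.

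The idea is that high gain requires many service frequencies to share travel. Sharing takes the agent through frequently served nodes, where it forgets which rarely served nodes it has just visited.

*The instance.* Put $h=J^6$ and $K=8h(4h)^J$. Let $\pi_1,\dots,\pi_J$ be the probability distribution proportional to $(4h)^{-j}$.

Let $G_0$ be a single edge $ab$. Obtain $G_j$ by replacing every edge of $G_{j-1}$ with $K$ parallel paths of two edges. The $m_j=K(2K)^{j-1}$ new midpoints have *level* $j$. The ends of the replaced edge are their *gates*.

Start with a point $o$ of depth $0$ and a number $\ell_o$. To every $y$ of depth below $K$, attach a copy of $G_J$ with edge length $2^{-J}\ell_y$, identifying $a$ with $y$. This copy is the *diamond* of $y$, and its midpoints are the children of $y$. For a child $x$ of level $j$, put
$$\ell_x=\ell_y\pi_j/m_j,\qquad\omega_x=2^{1-j}\ell_y.$$
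Choose $\ell_o\le2^{J^{O(J)}}$ so that all edge lengths are integers. The nodes are all the midpoints. Traversal times are graph distances, with $\mathit{time}(v,v)=1$. The *region* of $x$ is the component containing $x$ after its gates are removed.

For $x$ of level $j$, consider its nearest proper ancestor of level at least $j$. If this ancestor exists and has level $j$, call it $x^+$. Put $v^0=v$ and $v^{i+1}=(v^i)^+$. The nodes $v$ with $v^i=x$ form an antichain in the subtree of $x$, and $\omega_v/\ell_v$ depends only on the level. Hence

$$\sum_{v:\,v^i=x}\omega_v\le\omega_x. \tag{9}$$

A node $v$ of level $j$ is a *customer* if $v^h$ exists. Its payoff is $\omega_v\min\{t/r_v,1\}$, where $r_v=m_j\omega_{v^h}/2$. Equivalently, $r_v=K^j\ell_y/2$ for the parent $y$ of $v^h$. All other payoffs are zero. The instance has size $2^{J^{O(J)}}$.

*A good schedule.* Pass number $t$ of a diamond goes from $a$ to $b$ and then returns directly to $a$ without serving. On the way to $b$, it chooses among parallel paths of level $j$ by the $j$-th lowest base-$K$ digit of $t$. At a node $x$ of level $j$ it makes a *call*: it serves $x$ and performs the next $K^j$ passes of the diamond of $x$, if there is one. The schedule performs passes of the diamond of $o$ forever, using waits to match this timing.

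A node of level $j$ is called once in every $K^j$ consecutive passes of the diamond containing it. So all diamonds make passes at the same rate.

For a customer $v$ of level $j$, all nodes between $v^h$ and $v$ have level at most $j$. Hence $v$ is served exactly once per call of $v^h$. Consecutive calls are separated by $K^j-1$ full passes of the diamond containing $v^h$, so every service pays $\omega_v$. A pass of the diamond of $y$ thus uses time $2\ell_y$ of its own and earns $\ell_y$ for each level whose nodes are customers.

Choose $y$ at a fixed depth of at least $K/2$, with probability $\ell_y/\ell_o$. Read upward from $y$, the levels are independent with distribution $\pi$. The first $h$ entries that are at least $j$ all equal $j$ with probability at least $3/4$. By Markov's inequality and $h/\pi_J\le K/8$, they occur within $K/2$ entries with probability at least $3/4$. So the level-$j$ children of $y$ are customers with probability at least $1/2$. Half of all depths qualify, which gives $\mathrm{Opt}\ge J/8$.

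*Steps and passages.* Now fix a memoryless schedule. Route each move along a fixed shortest path, and add non-serving states for its intermediate positions. All rates below are almost sure long-run rates per time unit.

In a diamond, a *$j$-step* is a minimal time interval that starts and ends at different vertices of $G_j$. It runs along an edge of $G_j$. A *passage* through a node $x$ of level $j$ lasts from the start of a $j$-step into $x$ to the end of the next $j$-step out of $x$.

Every $(j-1)$-step is a passage through a node of level $j$. Call its two $j$-steps its *halves*. The *parts* of a step are the step itself and the steps obtained from it by repeated halving. The parts at any one level follow a shortest path, so they use no edge twice.

Let $\nu(x)$ be the rate of passages through $x$. The $J$-steps that are parts of the two steps of such a passage have total length $\omega_x$. Each $J$-step is counted at most once per level, so

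$$\sum_x\omega_x\nu(x)\le J,\qquad\text{and by (9),}\qquad\sum_{x:\,x^+\text{ exists}}\omega_x\nu(x^+)\le J. \tag{10}$$

*Reduction to one index.* For a customer $v$, let $E_i(v)$ be the rate of its gaps that reach a gate of $v^i$. This is also the rate of passages through $v^i$ that serve $v$. It is nonincreasing in $i$. Put $g_i=\sum_v\omega_vE_i(v)$.

Gaps that reach a gate of $v^h$ earn at most $g_h$ in total. The other gaps stay in the region of $v^h$ and earn at most $\omega_v/r_v$ per time unit. A location lies in at most $K$ regions of each level. By (9), these gaps earn at most $K\sum_j2/m_j\le4$. It remains to prove $g_h\le10$.

By (10), $g_0\le J$. Fix $i<h$ with $g_i-g_{i+1}\le J^{-5}$, and put $\delta(v)=E_i(v)-E_{i+1}(v)$. For each $x$, choose a customer $v(x)$ with $v(x)^i=x$ that maximizes $E_i(v)-4J^5\delta(v)$. Call $x$ *active* if such a customer exists and the maximum is positive. By (9),

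$$g_h\le g_i\le4+\sum_{x\text{ active}}\omega_x\big(E_i(v(x))-4J^5\delta(v(x))\big). \tag{11}$$

Call a passage through an active $x$ *useful* if it serves $v(x)$, and give it weight $\omega_x$. These passages have rate $E_i(v(x))$. We bound their total weighted rate in three groups.

*Passages that do not share travel.* Consider the outgoing steps of useful passages that are not proper parts of another such outgoing step. They have disjoint sets of $J$-steps as parts, of length $\omega_x/2$ each. Their passages therefore have weighted rate at most $2$. The same holds for incoming steps. This first group contributes at most $4$.

Every other useful passage $\Pi$, through $x$ of level $j$, is a $(j-1)$-step along the edge $e$ that $x$ subdivides. It is a part of the outgoing step of a useful passage through some $x_1$. It is also a part of the incoming step of a useful passage through some $x_2$. Fix one such pair $(x_1,x_2)$ for $\Pi$.

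Each of $x_1,x_2$ is determined by $e$ and its level, so there are at most $J^2$ pairs for $e$. Their levels differ, because a $k$-step has only one end of level $k$. Hence the customers $s=v(x_1)$ and $s'=v(x_2)$ are distinct, and both lie outside the region of $x$.

The passage $\Pi$ lies in a time interval from a service of $s$ to a service of $s'$. This interval lies in the interior of whichever of the two passages has the smaller level. A step has at most one part along $e$. So for fixed $(e,x_1,x_2)$ these intervals are pairwise disjoint. They also avoid the gates of $x^+$.

Let $W$ be the rate of these intervals, summed over all $K$ midpoints of $e$. These midpoints have the same $x^+$, and we write $\nu=\nu(x^+)$.

*Pairs with $W<2\nu$.* For each $e$, these pairs have total rate at most $2J^2\nu$, shared among $K$ midpoints. Since $K\ge2J^3$, (10) bounds the weighted rate of this second group by $1$.

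*Pairs with $W\ge2\nu$.* Fix such a pair and an active midpoint $x$ of $e$. Put $v=v(x)$, and let $\alpha$ be the rate of useful passages through $x$ assigned to this pair. We claim that

$$\alpha\le J^{-3}\nu+4J^3\delta(v). \tag{12}$$

Assume $\alpha>J^{-3}\nu$. Let $O$ be the set of states located at the gates of $x^+$. Let $\eta(s)$ and $\eta(s')$ be the probabilities of serving $v$ before reaching $O$, starting from $s$ and $s'$. Watch the chain only on $\{s,s',v\}\cup O$.

Maximal runs in $\{s,s'\}$ end in $v$ at rate at least $\alpha$, and in $O$ at rate at most $\nu$. Thus
$$\max\{\eta(s),\eta(s')\}\ge\frac{\alpha}{\alpha+\nu}\ge\frac{1}{2J^3}.$$
The watched chain leaves $s'$ for a different state at rate at least $W$, and for $O$ at rate at most $\nu\le W/2$. Otherwise it moves to $v$ or $s$. Hence $\eta(s')\ge\eta(s)/2$, and so $\eta(s')\ge1/(4J^3)$.

Gaps of $v$ in which $s'$ is served before $O$ is reached have rate at least $\alpha$. By the strong Markov property, a fraction $\eta(s')$ of them end without reaching $O$. Such gaps reach a gate of $x$ but no gate of $x^+$. Therefore $\delta(v)\ge\alpha/(4J^3)$, which proves (12).

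Summing (12) over at most $J^2$ pairs and using (10), the third group contributes at most $1+4J^5\sum_{x\text{ active}}\omega_x\delta(v(x))$. Substituting the three groups into (11) gives $g_h\le4+4+1+1=10$. ∎

**Proof of Theorem 3.** Let all traversal times be $1$. For $j=1,\dots,J$, take a class of $2^j$ nodes with payoff $\min\{t/(J2^j),1\}$. Then $\log N=\Theta(J)$. Rotating through the classes, and through the nodes within each class, gives gain $1$.

A deterministic schedule with $m$ memory states is a cycle of some duration $T$ that serves each node at most $m$ times. Class $j$ contributes at most
$$\min\Big\{\frac1J,\ \frac{m2^j}{T},\ \frac{T}{J2^j}\Big\}.$$
The first bound follows from the slope of the payoff, the second from the number of visits, and the third from the fact that no gap exceeds $T$.

The classes with $2^j\le T/(mJ)$ contribute at most $2/J$ in total, and so do those with $2^j\ge T$. At most $\log_2(mJ)+1$ classes remain. The gain is therefore $O(\log(mJ)/J)$. ∎
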